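# The Round Complexity of Reputation in Adversarial Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many label aggregation algorithms alternate between scoring the workers and relabeling the tasks. We ask how many such rounds are needed to withstand $k$ colluding adversaries on an arbitrary assignment graph. We use the model of Jagabathula, Subramanian and Venkataraman, whose robust rule computes a global optimal semi-matching and mislabels $O(\lambda k)$ tasks, where $\lambda$ bounds the semi-matching loads of the honest workers. Suppose that each worker labels at most $\Delta$ tasks and each task has a bounded number of honest labels. We prove that the best $\tau$-round rule mislabels $\Theta\big(\lambda k(\Delta/\lambda)^{1/2^\tau}\big)$ tasks in the worst case, uniformly in $\tau$. Thus every round takes a square root of the excess damage, and no rule does better. We also determine, up to constant factors, how many rounds reduce the damage to $O(\lambda k)$ when tasks have many honest labels. Finally, we give a reputation update with no parameters. With boundedly many honest labels per task, it comes within a constant factor of the known lower bound for unrestricted rules in $O(\log\log\Delta)$ rounds, on every graph, once $k$ is at least that bound on the labels.

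## 1 Introduction

A crowdsourcing platform with no ground truth has to judge its workers by their disagreements. The usual method is iterative: estimate the labels, score each worker against the estimate, and estimate again. The EM algorithm [3] and the message-passing algorithm of [4] both have this form. After a few rounds, the label of a task depends only on a small neighborhood of that task in the worker-task assignment graph.

Jagabathula, Subramanian and Venkataraman [1, 2] studied *sophisticated* adversaries, who collude and see all the honest labels. They proposed two reputation scores. The *soft penalty* takes a single round, and they cautioned that such adversaries might manipulate it. The *hard penalty* has a worst-case guarantee on every graph, but it is defined through an optimal semi-matching of the entire data set.

This leaves a question about everything in between. Does robustness require a global computation? If not, how much robustness does each further round buy?

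**Main results.** Let $\Delta$ bound the number of tasks per worker, and let $r$ bound the number of honest labels per task. Let $\lambda$ bound the average of the $k$ largest loads in an optimal semi-matching of the honest workers. The hard penalty mislabels at most $2\lambda k$ tasks [1], whereas majority voting can mislabel $\Delta k$. We call $\kappa=\Delta/\lambda$ the *skew*.

First, we give a simple rule, APPEAL, that mislabels at most $4r\lambda k\,\kappa^{1/2^\tau}$ tasks after $\tau$ rounds (Theorem 1). Each round takes time linear in the number of labels.

Second, every $\tau$-round rule can be forced to mislabel $\lambda k\,\kappa^{1/2^\tau}/64$ tasks in expectation, even when $r=2$ (Theorem 2). This covers the soft penalty and every local message-passing scheme, whatever its update equations. For bounded $r$, the two theorems determine the whole trade-off between rounds and damage.

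Third, we give a rule that needs no knowledge of $\lambda$, $r$ or $k$ and uses twice as many rounds (Theorem 3). For bounded $r$ and $k\ge r$, it comes within a constant factor of the graph-by-graph lower bound of [1]. The hard penalty can miss that bound by an unbounded factor.

Fourth, we lower the damage to $(1+\varepsilon)\lambda k$ and allow $r$ to grow. With $\rho=\min(r,\kappa)$, the number of rounds that is necessary and sufficient has order $\log\log\kappa+\log\rho/\log\log\rho$ (Theorem 4). For fixed $r$ it is $\log_2\log_2\kappa+O(1)$.

**Additional Related Work:** Message passing for crowdsourcing is analyzed in [4, 5] for random workers on random graphs. Arbitrary adversaries are treated in [6, 7, 8], with noisy honest workers and with conditions on the assignment. We know of no earlier trade-off between locality and adversarial damage.

The closest work on locality concerns vertex cover. If we join two workers whenever they disagree, the adversaries cover every edge. Discarding both ends of an edge therefore costs at most one honest worker per adversary, a classical argument that [9] uses for corruption detection. A $(2+\varepsilon)$-approximate cover can be found in $O(\log D/\log\log D)$ rounds in graphs of degree $D$ [10], and this is optimal [11, 12]. For bounded $r$, our results show that recovering the labels takes exponentially fewer rounds than this route. The last step of Theorem 4 adapts the algorithm of [10].

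Our lower bounds use graph coverings and identical local views, as in [13, 11]. Our second construction is an analogue of the one in [11], while the doubly exponential one is specific to label aggregation. APPEAL is in the spirit of bit-flipping decoders [14], and water-filling is standard in max-min fair allocation [15]. Doubly logarithmic round complexities also arise, for different problems, in [16, 17].

## 2 Model and reputation algorithms

**Notation.** There is a set $\mathcal T$ of $m$ tasks with true labels $y_t\in\{1,-1\}$, and a set of workers $W=H\cup A$ with $|A|=k\ge1$. Worker $w$ labels the tasks in $\mathcal T_w$, and the assignment graph joins $w$ to these tasks. A task is *affected* if the output for it differs from $y_t$. Logarithms are to base 2 unless written $\ln$.

**Worker model.** As in the worst-case analysis of [1], the honest workers $H$ always label correctly. The adversaries $A$ choose their tasks and labels arbitrarily. Each task has between $1$ and $r$ honest labels and any number of adversarial ones. Each worker labels at most $\Delta$ tasks; one may always take $\Delta=m$.

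For $\mathcal T'\subseteq\mathcal T$, let $\mathrm{PreIm}(\mathcal T')$ be the set of honest workers who label some task in $\mathcal T'$. Let $d_1\ge d_2\ge\cdots$ be the loads in an optimal semi-matching of the honest graph, padded with zeros. Such a semi-matching assigns each task to one of its honest labelers so as to minimize $\sum_i d_i^2$. It also minimizes the maximum load [18]. For real $s\ge 0$, put

$$f(s)=\max\{|\mathcal T'|:|\mathrm{PreIm}(\mathcal T')|\le s\},\qquad L_k=\tfrac12f(k),\qquad U_k=d_1+\dots+d_k .$$

So $f(s)$ is the largest number of tasks that lose all their honest labels when at most $s$ honest workers are discarded.

We compare against Theorems 3 and 4 of [1]. On every honest graph, $k$ adversaries can force any rule that ignores identities to affect at least $L_k$ tasks. The worst-case damage of hard-penalty aggregation lies between $U_{k-1}$ and $U_{2k}$.

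**Definition 1.** *A $\tau$-round rule labels each task $t$ using only the part of the assignment graph within distance $2\tau+1$ of $t$, with its names and labels, and a random string shared by all tasks.*

Majority voting is a $0$-round rule. Each pass from tasks to workers and back adds one round. Thus thresholding the soft penalty and then voting is a $1$-round rule. Running $\tau$ iterations of [4] is a $\tau$-round rule, and so is running $\tau$ iterations of EM from the majority vote with a fixed class prior. The definition places no limit on computation or message size.

For integers $r\ge2$, $\lambda\ge1$ and $\Delta\ge2\lambda$, let $\mathcal I(\lambda,\Delta,r)$ be the class of all instances as above, of any size and with any $k$, that satisfy $U_k\le\lambda k$. The best damage ratio achievable in $\tau$ rounds is

$$\alpha_\tau=\inf_{\tau\text{-round rules}}\ \sup_{\mathcal I(\lambda,\Delta,r)}\frac{\mathbb E[\text{number of affected tasks}]}{\lambda k}.$$

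Our first algorithm lets a single worker overturn a label, provided that she has few complaints in total. The threshold changes from round to round.

> **Algorithm 1** APPEAL
>
> 1: **Input:** the labels and thresholds $\theta_1,\dots,\theta_\tau$
>
> 2: Let $z$ be the majority vote, with ties resolved as $1$.
>
> 3: For $j=1,\dots,\tau$: let $pen(w)$ be the number of tasks on which $w$ disagrees with $z$. Simultaneously reverse $z_t$ on every task $t$ where some worker with $pen(w)\le\theta_j$ disagrees with $z_t$.
>
> 4: **Output:** $z$

Our second algorithm has no thresholds. Each worker has a unit budget with which to match her strongest opponent on each task. Her reputation is the highest stake per task that she can afford.

> **Algorithm 2** WATER-FILLING
>
> 1: **Input:** the labels and an even number of rounds $J$
>
> 2: Set $x^0_w=1$ for every worker $w$.
>
> 3: For $j=1,\dots,J$: let $o^{j-1}(w,t)$ be the largest $x_u^{j-1}$ over workers $u$ who disagree with $w$ on $t$, or $0$ if there are none. Let $x_w^j$ be the largest $x\in[0,1]$ with $\sum_{t\in\mathcal T_w}\min\{x,o^{j-1}(w,t)\}\le1$.
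>
> 4: **Output:** for each task, the label given by a worker with the largest $x^J_w$ among its labelers

## 3 Theoretical Results

All proofs are in the supplementary material. Recall that $\kappa=\Delta/\lambda$ and $\rho=\min(r,\kappa)$.

**Appeals.** We begin with the upper bound.

**Theorem 1.** *On every instance in $\mathcal I(\lambda,\Delta,r)$, Algorithm 1 with $\theta_j=2r\lambda(\kappa/4r)^{1/2^j}$ is a $\tau$-round rule that affects at most $4r\lambda k\,(\kappa/4r)^{1/2^\tau}$ tasks.*

The square root comes from balancing two kinds of error. Suppose that $E$ tasks are currently wrong. With threshold $\theta$, the adversaries can spoil $k\theta$ correct labels. At most $rE/\theta$ honest workers are barred from appealing, and they account for about $\lambda rE/\theta$ tasks. The best choice of $\theta$ leaves $2\sqrt{r\lambda kE}$ errors.

**Limits of local rules.** No local rule improves on this rate.

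**Theorem 2.** *For every $\tau\ge0$,*

$$\text{(a)}\ \ \alpha_\tau\ge\frac{\kappa^{1/2^\tau}}{64},\qquad\qquad\text{(b)}\ \ \alpha_\tau\ge\frac{\rho^{1/(2\tau+1)}}{16(\tau+1)}.$$

*Both bounds hold even if the rule is told $k$ and the unlabeled assignment graph up to isomorphism.*

Together, Theorems 1 and 2(a) give

$$\tfrac1{64}\,\kappa^{1/2^\tau}\ \le\ \alpha_\tau\ \le\ 4r\,\kappa^{1/2^\tau}\qquad\text{for all }\tau\ge0 .$$

In particular, any one-round score, including the soft penalty, loses a factor of at least $\sqrt\kappa/64$ in the worst case.

The attack behind (a) starts with a few adversaries who tie the vote on many tasks. Their high degrees would expose them, so we add decoy tasks until all existing workers have the same degree. This hides them for one more round. Each decoy needs a new honest labeler to keep the loads small, so the number of workers is roughly squared. The new adversaries who contest the decoys have degree about this number, and they must be hidden in turn.

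**Water-filling.** Algorithm 2 satisfies the error recursion of Algorithm 1 for all nonincreasing sequences of thresholds $\theta_j\geq 1$ at once, at half the speed. It therefore adapts to the graph.

**Theorem 3.** *Run Algorithm 2 for $J=2\tau\ge2$ rounds on any instance with $\Delta\ge2$.*

1. *At most $4rU_k\,(k\Delta/U_k)^{1/2^\tau}$ tasks are affected.*
2. *If $\tau\ge(r+1)\ln\log\Delta$, at most $8L_{6rk}$ tasks are affected. If also $k\ge r$, this is at most $8(18r)^rL_k$.*

Part 2 can be much stronger than a semi-matching bound. Take $n$ honest workers and one task for each pair of them, so that $r=2$, and let $2\le k\le n$. The hard penalty can be made to affect $U_{k-1}\ge(k-1)(n-1)/2$ tasks. Algorithm 2 affects at most $4\binom{12k}{2}$ tasks after $O(\log\log n)$ rounds, however large $n$ is.

**Many labels per task.** Finally, we remove the factor $r$ from the damage. Write $g(\rho)=\log(\rho+16)/\log\log(\rho+16)$.

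**Theorem 4.** *For each $\varepsilon\in(0,1]$ there is a deterministic rule with $\log\log\kappa+O_\varepsilon(g(\rho))$ rounds that affects at most*

$$f((1+\varepsilon)k)+\varepsilon\lambda k\ \le\ (1+2\varepsilon)\lambda k$$

*tasks on every instance in $\mathcal I(\lambda,\Delta,r)$. Consequently, for each constant $C>1$, the least $\tau^*$ with $\alpha_{\tau^*}\le C$ satisfies*

$$1+\tau^*=\Theta_C\big(\log\log\kappa+g(\rho)\big).$$

*For fixed $r$, we have $\tau^*=\log\log\kappa+O_{C,r}(1)$.*

This rule uses $\lambda$, $\Delta$ and $r$, but not $k$. On the same class, the guarantee that [1] gives for its global rule is $2\lambda k$.

## 4 Conclusions

Robustness to sophisticated adversaries does not require a global computation. With boundedly many honest labels per task, each round of reputation updates can take a square root of the damage ratio, and this rate is optimal. The number of rounds needed grows doubly logarithmically with the skew, but almost logarithmically with the number of honest labels per task, until that number reaches the skew.

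Our results are worst-case statements, and we report no experiments. Like the worst-case results of [1], they assume that honest workers make no mistakes. We leave open the case of noisy honest workers, the exact dependence of $\alpha_\tau$ on $r$ at intermediate $\tau$, and whether a rule without parameters can match Theorem 1 without doubling the rounds.

# Supplementary Material

## A Proofs of the theorems

The upper bounds share two lemmas.

**Lemma 1.** Let $K\ge r$ be an integer and let $s\ge0$.

(a) If $\lambda\ge U_k/k$, then $f(s)\le\lambda\max(s,k)$.

(b) $f(s)\le f(K)\max(1,3s/K)^r$.

(c) $f(K)\ge\min(m,\lfloor K/r\rfloor)$.

*Proof.* (a) The optimal semi-matching assigns every task of $\mathcal T'$ to a worker in $\mathrm{PreIm}(\mathcal T')$, so $f(s)\le U_{\lfloor s\rfloor}$. The claim follows because $U_i$ is nondecreasing and $U_i/i$ is nonincreasing.

(b) Let $\mathcal T'$ attain $f(s)$ and put $S=\mathrm{PreIm}(\mathcal T')$. We may assume $|S|>K$. A uniformly random $K$-subset of $S$ contains a given set of $i\le r$ workers with probability

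$$\binom Ki\Big/\binom{|S|}i\ \ge\ \Big(\frac{K}{e|S|}\Big)^i\ \ge\ \Big(\frac K{3s}\Big)^r.$$

So some $K$-subset contains all the honest labelers of at least $(K/3s)^rf(s)$ tasks.

(c) Any $\lfloor K/r\rfloor$ tasks have at most $K$ honest labelers. $\square$

Given positive thresholds $\theta_1,\theta_2,\dots$, define

$$E_0=k\Delta,\qquad E_j=k\theta_j+f(rE_{j-1}/\theta_j).\tag{1}$$

**Lemma 2.** Each of the following choices gives $E_j\le2k\theta_j$ for all $j\ge0$.

(a) $\theta_j=2r\lambda\big(\Delta/(4r\lambda)\big)^{1/2^j}$, for any real $\lambda$ with $U_k/k\le\lambda\le\Delta$.

(b) $\theta_j=F\big(\Delta/(2F)\big)^{(r/(r+1))^j}$, where $F=f(6rk)/k$, provided that $\Delta\ge2F$.

*Proof.* In both cases $\theta_0=\Delta/2$, which settles $j=0$. Since $f$ is nondecreasing, by induction it suffices to show $f(s)\le k\theta_j$ for $s=2rk\theta_{j-1}/\theta_j$ and $j\ge1$.

(a) Here $\theta_j^2=2r\lambda\theta_{j-1}$, so $s=k\theta_j/\lambda$. We have $\theta_1^2=r\lambda\Delta\ge\lambda^2$, and inductively $\theta_j\ge\lambda$ for all $j\geq 1$. Hence $s\ge k$, and Lemma 1(a) gives $f(s)\le k\theta_j$.

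(b) Here $\theta_j\le\theta_{j-1}$ and $\theta_j^{r+1}=F\theta_{j-1}^r$. Lemma 1(b) with $K=6rk$ gives $f(s)\le kF(\theta_{j-1}/\theta_j)^r=k\theta_j$. $\square$

### A.1 Proof of Theorem 1

The initial value of $z_t$ depends on the graph within distance $1$ of $t$, and each iteration adds $2$ to this distance. So Algorithm 1 is a $\tau$-round rule.

We show by induction that at most $E_j$ tasks are wrong after iteration $j$. Majority voting errs only on tasks that carry an adversarial label, and there are at most $k\Delta$ of these. A task that is wrong after iteration $j\ge1$ is of one of two kinds.

*It was correct and has been reversed.* Then an adversary with penalty at most $\theta_j$ disagreed with it. There are at most $k\theta_j$ such tasks.

*It was wrong and has not been reversed.* All its honest labelers disagreed with it, so all of them had penalty above $\theta_j$. Honest workers are penalized only on wrong tasks, so their penalties sum to at most $rE_{j-1}$. At most $rE_{j-1}/\theta_j$ of them exceed the threshold. There are therefore at most $f(rE_{j-1}/\theta_j)$ such tasks.

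The total is at most $E_j$, and Lemma 2(a) completes the proof. $\square$

### A.2 Proof of Theorem 2

We first build small structures in which a worker may label a task several times. We then convert them into instances.

**Definition 2.** A *template* has finitely many tasks and finitely many workers, each honest or adversarial. Every task has a *true side* and a *false side*, each a multiset of workers. False sides contain only adversaries. Every task has an *owner*, who is an honest worker on its true side, and distinct tasks have distinct owners. Degrees and side sizes count multiplicities. We write $\bar s$ for the side opposite to $s$.

Define relations $\approx_j$ on workers and on sides as follows.

- $u\approx_0v$ for all workers $u,v$.
- $s\approx_js'$ if there are bijections $s\to s'$ and $\bar s\to\bar s'$ that match $\approx_j$-related workers.
- $u\approx_{j+1}v$ if there is a bijection from the occurrences of $u$ to those of $v$ under which the containing sides are $\approx_j$-related.

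This is a form of color refinement. By induction, these are equivalence relations and $\approx_{j+1}$ refines $\approx_j$. A task is *$j$-ambiguous* if its two sides are $\approx_j$-related.

**Lemma 3.** Suppose that a template has $k_0$ adversaries, $D_0$ tasks that are $\tau$-ambiguous, degrees at most $\kappa$, and sides of size at most $r$. Then $\alpha_\tau\ge D_0/(2k_0)$.

*Proof.* **Removing short cycles.** Regard the template as a bipartite multigraph with one edge for each occurrence of a worker in a task. Free groups are residually finite. So the free group on the edges has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $4\tau+2$ is the identity.

Take a copy $(v,\gamma)$ of each vertex $v$ for each $\gamma\in\Gamma$. For each edge $e$ from $w$ to $t$, join $(w,\gamma)$ to $(t,\gamma e)$, on the same side as $e$. Copies of workers keep their honest or adversarial status. A cycle in this graph spells a reduced word that is trivial in $\Gamma$. Hence the graph is simple and has girth greater than $4\tau+2$.

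The projection to the template is a bijection on the edges at each vertex. It follows by induction on $j$ that copies of $\approx_j$-related objects are $\approx_j$-related. If we choose one edge from each task to its owner, these edges lift to a matching that covers all tasks. We thus have a template with $|\Gamma|k_0$ adversaries and at least $|\Gamma|D_0$ tasks that are $\tau$-ambiguous.

**A symmetry of the view.** Let $t$ be one of these tasks. The ball of radius $2\tau+1$ about $t$ is a tree, which we root at $t$. We construct an automorphism of this tree that maps sides to sides and exchanges the two sides of $t$.

We work outward and maintain the following invariant. A task at depth $2i$ is mapped to a task at depth $2i$ so that corresponding sides are $\approx_{\tau-i}$-related. If $i>0$, their parents lie in corresponding sides, are $\approx_{\tau-i}$-related, and are already matched. At the root, the invariant holds with the two sides exchanged.

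Since $\approx_{\tau-i}$ is an equivalence relation, the bijections between corresponding sides can be chosen to match parent with parent. They then map each child worker $w$ to a child worker $w'\approx_{\tau-i}w$.

Suppose that $i<\tau$. The sides through which we reached $w$ and $w'$ are also $\approx_{\tau-i-1}$-related. So the bijection between the occurrences of $w$ and those of $w'$ can be chosen to match these two occurrences. It then matches the child tasks of $w$ with those of $w'$, and the invariant holds at depth $2i+2$.

**The instance.** Replace each task by $\lambda$ clones with the same sides. Degrees are now at most $\lambda\kappa=\Delta$. Assigning clones to their owners gives loads at most $\lambda$, so $d_1\le\lambda$. The instance therefore lies in $\mathcal I(\lambda,\Delta,r)$ for any true labels. The automorphism above extends to the ball about any clone of $t$ by preserving clone indices.

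Choose the true labels independently and uniformly. Let each true side give the true label and each false side its opposite. Name the workers and the tasks by uniformly random permutations.

Fix a clone of $t$. Transport the names and labels inside its ball along the automorphism, and leave all others unchanged. Every task in the ball has all its labelers in the ball, so this is a bijection of our uniform probability space. It leaves the input of the rule unchanged and reverses the true label of the clone. Hence the rule errs on this clone with probability at least $1/2$.

The expected number of affected tasks is therefore at least $\lambda|\Gamma|D_0/2$, with $k=|\Gamma|k_0$. Some choice of names and true labels does at least this well for the adversaries. Neither $k$ nor the isomorphism type of the unlabeled graph depends on that choice. $\square$

We next define two ways of padding a template $G$ whose degrees are at most $N$.

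- **Operation P** applies when all sides of $G$ have size $2$. Add one adversary $b$. For each old worker $w$, add $N-\deg(w)$ tasks. Each has false side $\{b,b\}$ and true side $\{w,o\}$, where $o$ is a new honest owner used only for that task.
- **Operation Q** adds one task. Its true side contains a new honest owner once and each old worker $w$ exactly $N-\deg(w)$ times. Its false side is initially empty. Let $R$ be the largest side size at this point. Add one new adversary $b$ to every side of every task, as many times as needed to bring the size to $R$.

**Lemma 4.** A task that is $j$-ambiguous in $G$ is $(j+1)$-ambiguous after either operation.

*Proof.* Write $\approx'$ for the relations in the new template. We prove two statements about old workers and old sides:

$$(\mathrm A_j)\ \ u\approx_jv\ \Rightarrow\ u\approx'_{j+1}v,\qquad\qquad(\mathrm B_j)\ \ s\approx_js'\ \Rightarrow\ s\approx'_{j+1}s'.$$

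After either operation, all sides have the same size and all old workers have degree $N$. This gives $(\mathrm A_0)$.

Assume $(\mathrm A_j)$ and let $s\approx_js'$. These sides have equal size in $G$, so they receive equally many copies of $b$ (none under P). Match these copies with each other, and match the old members using $(\mathrm A_j)$. Do the same for the opposite sides. This gives $(\mathrm B_j)$.

Now assume $(\mathrm A_j)$ and $(\mathrm B_j)$, and let $u\approx_{j+1}v$. By $(\mathrm B_j)$, their old occurrences can be matched so that the containing sides are $\approx'_{j+1}$-related. They have equal degree in $G$, so they have equally many new occurrences. It remains to match these.

Under Q, all the new occurrences lie in the same side, and we are done.

Under P, they lie in sides $\{u,o\}$ and $\{v,o'\}$, each opposite to $\{b,b\}$, where $o$ and $o'$ have degree one. Since $u\approx_j v$, statement $(\mathrm A_j)$ gives $u\approx'_iv$ for all $i\le j+1$. For such $i$,

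$$o\approx'_io'\ \Longrightarrow\ \{u,o\}\approx'_i\{v,o'\}\ \Longrightarrow\ o\approx'_{i+1}o'.$$

Starting from $i=0$, we obtain $\{u,o\}\approx'_{j+1}\{v,o'\}$.

This proves $(\mathrm A_{j+1})$ in both cases. The lemma is $(\mathrm B_j)$ with $s'=\bar s$. $\square$

The template with a single task, whose sides are $\{h\}$ and $\{b\}$, is $\tau$-ambiguous for all $\tau$. So Lemma 3 always gives $\alpha_\tau\ge1/2$.

**Part (a).** Let $D=\lfloor\kappa^{1/2^\tau}/8\rfloor$. If $D=0$, the claim follows from $\alpha_\tau\ge1/2$.

Otherwise, let $G_0$ have $D$ tasks, the $i$th with true side $\{h_i,h_i\}$ and false side $\{b,b\}$. All of them are $0$-ambiguous. The number $S_0=2D$ bounds both the number of workers and their degrees.

Suppose that $S_j\ge2$ is such a bound for $G_j$. Form $G_{j+1}$ by applying P with $N=S_j$ to the disjoint union of two copies of $G_j$. This adds at most $2S_j^2$ tasks. The new adversary has degree at most $4S_j^2$, and there are at most $2S_j+2S_j^2+1\le4S_j^2$ workers. So we may take $S_{j+1}=4S_j^2$, which gives

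$$4S_\tau=(8D)^{2^\tau}\le\kappa .$$

The template $G_\tau$ has sides of size $2$ and has $2^{\tau+1}-1$ adversaries. By Lemma 4, it has at least $2^\tau D$ tasks that are $\tau$-ambiguous. Lemma 3 gives $\alpha_\tau\ge D/4\ge\kappa^{1/2^\tau}/64$.

**Part (b).** Let $D=\lfloor\rho^{1/(2\tau+1)}/4\rfloor$. If $D\le\tau$, the claim again follows from $\alpha_\tau\ge1/2$.

Otherwise, start from $D$ tasks with sides $\{h_i\}$ and $\{b\}$, and apply Q a total of $\tau$ times. At every stage there are at most $D+1+2\tau\le3D$ workers and at most $2(D+\tau)\le4D$ sides.

Suppose that $S$ bounds all degrees and side sizes before a step, and take $N=S$. Then $R\le3DS+1\le4DS$, and the new adversary has degree at most $(4D)^2S$. Initially $S=D$, so at the end all degrees and side sizes are at most $(4D)^{2\tau+1}\le\rho$.

There are $\tau+1$ adversaries, and the $D$ original tasks are $\tau$-ambiguous by Lemma 4. Lemma 3 gives

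$$\alpha_\tau\ge \frac{D}{2(\tau+1)}\ge\frac{\rho^{1/(2\tau+1)}}{16(\tau+1)}.\qquad\square$$

### A.3 Proof of Theorem 3

**Lemma 5.** For any $\theta_1\ge\dots\ge\theta_\tau\ge1$, Algorithm 2 with $J=2\tau$ affects at most $E_\tau$ tasks, where $E_\tau$ is defined by (1).

*Proof.* Let $a_t^j$ be the largest $x_w^j$ among the workers who label $t$ incorrectly, or $0$ if there are none. Let $h_t^j$ be the largest $x_w^j$ among its honest labelers. For $\theta\ge1$, define

$$\Phi_j(\theta)=\sum_t\min(1,\theta a_t^j),\qquad Y_j(\theta)=\{t:h_t^j<1/\theta\}.$$

The function $\Phi_j$ is nondecreasing, and $\Phi_0(\theta)\le k\Delta$ for all $\theta$.

Charge each task that has an incorrect label to an adversary $b$ who gives that label and attains $a_t^j$. Then $o^{j-1}(b,t)\ge h_t^{j-1}$, so the budgets of the $k$ adversaries give

$$\sum_t\min(a_t^j,h_t^{j-1})\le k.\tag{2}$$

For $t\notin Y_{j-1}(\theta)$ we have $\min(1,\theta a_t^j)\le\theta\min(h_t^{j-1},a_t^j)$. Therefore

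$$\Phi_j(\theta)\le k\theta+|Y_{j-1}(\theta)|.\tag{3}$$

For an honest worker $w$ we have $o^{j-1}(w,t)=a_t^{j-1}$. If $x_w^j<1/\theta$, then the stake $1/\theta$ exceeds her budget. That is, $\sum_{t\in\mathcal T_w}\min(1,\theta a_t^{j-1})>\theta$. Summed over all honest workers, the left side is at most $r\Phi_{j-1}(\theta)$. So there are at most $r\Phi_{j-1}(\theta)/\theta$ such workers, and

$$|Y_j(\theta)|\le f\big(r\Phi_{j-1}(\theta)/\theta\big).\tag{4}$$

For $i\ge2$ we have $\Phi_{2i-2}(\theta_i)\le\Phi_{2i-2}(\theta_{i-1})$. Hence (3), (4) and induction on $i$ give

$$\Phi_{2i}(\theta_i)\ \le\ k\theta_i+|Y_{2i-1}(\theta_i)|\ \le\ E_i\qquad(1\le i\le\tau).\tag{5}$$

The update map $x^{j-1}\mapsto x^j$ reverses the coordinatewise order. Applying it repeatedly to $x^1\le x^0$ shows that $x^{2\tau}\ge x^{2\tau-1}$. So an affected task outside $Y_{2\tau-1}(\theta_\tau)$ satisfies

$$a_t^{2\tau}\ge h_t^{2\tau}\ge h_t^{2\tau-1}\ge1/\theta_\tau.$$

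By (2), there are at most $k\theta_\tau$ such tasks. Now (5) proves the lemma. $\square$

The number of affected tasks is also at most $\min(m,k\Delta)$, because each of them carries an adversarial label.

**Part 1.** Put $\lambda=U_k/k\le\Delta$. If $\lambda<1$, then $d_k=0$ and $U_k=m$. If $\Delta<4r\lambda$, then $k\Delta<4rU_k$. The claim is immediate in both cases. Otherwise, the thresholds of Lemma 2(a) are nonincreasing and at least $1$, and Lemmas 5 and 2(a) give the bound.

**Part 2.** Put $F=f(6rk)/k$. The claim is immediate if $f(6rk)=m$ or $\Delta\le2F$. Otherwise, $F\ge6$ by Lemma 1(c), and the thresholds of Lemma 2(b) are nonincreasing and at least $F$. Since

$$\big(r/(r+1)\big)^\tau\le e^{-\tau/(r+1)}\le1/\log\Delta,$$

we have $\theta_\tau\le2F$. So at most $4kF=8L_{6rk}$ tasks are affected. When $k\ge r$, Lemma 1(b) with $K=k$ gives $L_{6rk}\le(18r)^rL_k$. $\square$

### A.4 Proof of Theorem 4

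Put $\eta=\varepsilon/3$. The rule discards workers as it proceeds. Call a task *open* if two workers who have not been discarded disagree on it.

**Step 1: reducing the degrees.** If $\kappa\le r$, do nothing and put $\Lambda=\Delta$.

Otherwise, run Algorithm 1 for $\lceil\log\log\kappa\rceil$ rounds. By Theorem 1, its output $z$ has $E\le8r\lambda k$ errors. Discard every worker who disagrees with $z$ on more than $\Lambda_1=8r^2\lambda/\eta$ tasks. At most $rE/\Lambda_1\le\eta k$ of these workers are honest.

An open task is now either wrong in $z$ or has a remaining adversary who disagrees with $z$ on it. So there are at most $E+k\Lambda_1\le2k\Lambda_1$ open tasks. Discard every worker who labels more than $\Lambda=2r\Lambda_1/\eta$ of them. Again, at most $\eta k$ of these workers are honest.

In either case, each remaining worker labels at most $\Lambda$ open tasks, and

$$M:=\Lambda/(\eta\lambda)\le16(\rho/\eta)^3 .$$

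**Step 2: settling large tasks.** If more than $M$ remaining workers give the same label to an open task, settle it by the majority of the remaining workers, with ties resolved as $1$. A wrongly settled task has more than $M$ remaining adversarial labelers. So this step affects at most $k\Lambda/M=\eta\lambda k$ tasks.

Form a multigraph on the remaining workers, with one edge for each unsettled open task and each pair of workers who disagree on it. Every edge has an adversarial endpoint. The degrees are at most $\Lambda M=\eta\lambda M^2$.

**Step 3: filtering.** We run the request-and-grant scheme of [10] and stop it early. Each worker starts with penalty $p_w=0$. One iteration proceeds as follows.

1. Each remaining worker of current degree $d>0$ proposes the amount $\eta/d$ along each of her edges.
2. Each remaining worker $u$ accepts all incoming proposals if they total at most $1-p_u$. Otherwise she scales them down to total exactly $1-p_u$.
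3. Each accepted amount is added to the penalties of both endpoints.
4. Workers with penalty at least $1$ are discarded, together with their edges.

No penalty ever exceeds $1+\eta$. Every amount charged to an honest worker is also charged to an adversary. So the honest penalties sum to at most $(1+\eta)k$, and at most that many honest workers are discarded in this step.

Let $K=\max(2,\sqrt{\log M})$, and run $\lceil K/\eta\rceil+\lceil2\log M/\log K\rceil$ iterations. A worker who survives an iteration has accepted all proposals in full. Hence, in each iteration, a surviving worker of positive degree either has her degree fall by a factor of at least $K$ or gains at least $\eta/K$ in penalty. For a worker who survives to the end, the second case occurs fewer than $K/\eta$ times. Her final degree is therefore at most $\eta\lambda$.

**Output.** Label each unsettled task by the majority of its surviving labelers, using $1$ if there is a tie or there are none.

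At most $(1+3\eta)k=(1+\varepsilon)k$ honest workers have been discarded in all. So at most $f((1+\varepsilon)k)$ tasks have no surviving honest labeler. Every other affected unsettled task contributes a surviving edge at an adversary, and there are at most $\eta\lambda k$ such edges. Including Step 2, the damage is at most

$$f((1+\varepsilon)k)+2\eta\lambda k\ \le\ f((1+\varepsilon)k)+\varepsilon\lambda k\ \le\ (1+2\varepsilon)\lambda k,$$

where the last inequality is Lemma 1(a).

The discarding in Step 1, all of Step 2, and each iteration of Step 3 take $O(1)$ rounds each. The number of iterations is $O_\varepsilon(g(\rho))$. This proves the first assertion of the theorem. Taking $\varepsilon=\min(1,(C-1)/2)$ gives the upper bounds on $\tau^*$.

Conversely, suppose that $\alpha_\tau\le C$. Theorem 2(a) gives $\tau\ge\log\log\kappa-\log\log(64C)$. Theorem 2(b) gives $\log\rho\le(2\tau+1)\log(16C(\tau+1))$, and hence $\tau+1=\Omega_C(g(\rho))$. These are the matching lower bounds. $\square$
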